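# On the optimal measurement of conversion gain in the presence of arbitrary dark noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many frames are needed to measure conversion gain when only the rms level $\sigma$ of the dark noise is bounded. The noise may be non-Gaussian, correlated or drifting. We assume a linear, unquantized pixel, a stable Poisson source used at one exposure $H$, and noise that does not depend on the shutter or the photons. As the relative uncertainty $\varepsilon$ tends to zero, the local minimax number of frames over all prescribed proportions of dark and illuminated frames is $V^*(\sigma,H)/\varepsilon^2$. We give a variational formula for $V^*$ and reach it with a randomly ordered capture. For $H\to\infty$ at fixed $\sigma$ there are three critical noise levels: $1/\sqrt{12}$, $1/\sqrt6$ and $1/2$ electron. The constant $V^*$ has order $H^{-2}$ below the first, $H^{-6/5}$ at the first, and $H^{-1}$ between the first and the second. From the second onward it has an explicit positive limit, which equals the classical photon transfer value $2$ exactly when $\sigma\ge1/2$. For $H\to\infty$ at fixed $\sigma^2/H$, arbitrary noise requires less than $2.18$ times the Gaussian number of frames, and our bound on this factor tends to $9/8$ at low illumination.

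## 1. Introduction

The conversion gain $g$ of a pixel relates its digital numbers (DN) to electrons, and its error passes into every parameter reported in electrons. The Photon Transfer (PT) method estimates $g$ from the means and variances of illuminated and dark frames [1]. Under bright illumination, a relative uncertainty $\varepsilon$ takes about $2/\varepsilon^2$ frames [1,2]. Per-pixel measurement is therefore expensive.

Hendrickson, Haefner and Preece [3] extended this count to non-negligible dark noise. Let $H$ be the mean number of photoelectrons, let $\sigma$ be the dark noise in electrons, and put $\zeta=\sigma^2/(\sigma^2+H)$. To leading order, and for large enough dark noise, their optimal sample size pair has total size

$$
\frac{V_0(\zeta)}{\varepsilon^2},\qquad V_0(\zeta)=\frac{2(1+\zeta)^2}{(1-\zeta)^2}. \tag{1}
$$

Equation (1) concerns one estimator under independent, identically distributed (i.i.d.) Gaussian noise. Real pixels show random telegraph noise [4], and long captures are exposed to drift [3]. Yet what is usually specified about the noise is a single rms figure. We ask what that figure alone guarantees when the estimator and the order of capture are chosen optimally.

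We first find the exact leading constant $V^*(\sigma,H)$ in the number of frames as $\varepsilon\to0$. We then evaluate it in two limits.

In the shot-noise limit ($H\to\infty$ with $\sigma$ fixed), the answer depends on how completely the noise can hide the discreteness of charge. Hiding it to first, second and third order takes variances $1/12$, $1/6$ and $1/4$. These give sharp thresholds near $0.289$, $0.408$ and at $0.5$ electron. In the limit behind (1), where $H\to\infty$ with $\zeta$ fixed, removing the Gaussian, independence and stationarity assumptions together costs a factor below $2.18$.

Section 2 states the model. Section 3 derives the estimator and discusses earlier work. Section 4 contains the optimality theorem and the two limits, and Section 5 draws the consequences for experimental design. Section 6 concludes, and the proofs are collected in Section 7.

## 2. Sensor noise model

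The output of the pixel in frame $i=1,\dots,N$ is

$$
W_i=(d_i+B_iK_i)/g .
$$

Here $B_i\in\{0,1\}$ records whether the shutter is open, and the $K_i$ are independent Poisson variables with unknown mean $H$. There are $n_1=\sum B_i$ illuminated frames and $n_2=N-n_1$ dark frames. As in [3], the pixel is linear and quantization is neglected.

The dark signal $d=(d_1,\dots,d_N)$ is an unknown sequence of real numbers, in electrons, which includes the offset. For $\sigma>0$ let

$$
\mathcal D_N(\sigma)=\Big\{d:\ \frac1N\sum_{i=1}^N(d_i-\bar d)^2\le\sigma^2\Big\}.
$$

Random noise is covered by conditioning on its path, provided it is independent of the photons and of the experimenter's randomization.

We parameterize the signal by $\theta=(\log a,\log\mu_P)$, where $a=1/g$ and $\mu_P=H/g$. The true value lies in the interior of a known compact set $\Theta$, which may be arbitrarily large. The photon induced signal has characteristic function

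$$
\phi_\theta(\omega)=\exp\{(\mu_P/a)(e^{ia\omega}-1)\}.
$$

A *schedule* chooses each $B_i$ from the earlier data and independent randomness. It has *proportion* $p\in(0,1)$ if $n_1/N\to p$ in probability, uniformly over $\Theta$ and $\mathcal D_N(\sigma)$. We write $q=1-p$. The *coin schedule* draws the $B_i$ independently with $\mathsf P(B_i=1)=p$. The standard normal distribution function is $\Phi$.

## 3. Gain estimation theory: arbitrary dark noise

### 3.1 Estimator derivation

Work for the moment in electrons. Let $Y$ have law $F$, let $K$ be an independent Poisson$(H)$ variable, and put $X=Y+K$. Let $C_b^1$ denote the bounded functions with bounded continuous derivative. To each $\psi\in C_b^1$ we attach

$$
\chi(y)=\mathsf E\psi(y+K),\qquad \Delta\chi(y)=\chi(y+1)-\chi(y),\qquad \mathcal A\chi(y)=\chi'(y+1)-\Delta\chi(y).
$$

The relation $\mathsf E\psi(X)=\mathsf E\chi(Y)$ connects illuminated and dark frames for every $F$. PT uses its linear and quadratic cases. The sensitivity of this relation and its sampling variance are

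$$
b(\psi)=H\big(\mathsf E\mathcal A\chi(Y),\ \mathsf E\Delta\chi(Y)\big),\qquad
C(\psi)=\frac{\mathsf{Var}\,\psi(X)}{p}+\frac{\mathsf{Var}\,\chi(Y)}{q}.
$$

Indeed, the identity $\mathsf E[Kf(K)]=H\,\mathsf Ef(K+1)$ shows that $b(\psi)$ is the $\theta$-gradient of $\mathsf E\psi(Y+aK)$ at $a=1$. We want unit sensitivity to the gain and none to the unknown signal level. With $e_1=(1,0)$ and $e_2=(0,1)$, define

$$
V(F,H,p)=\inf\{C(\psi):\ \psi\in C_b^1,\ b(\psi)=e_1\}. \tag{2}
$$

We call $\psi$ *feasible* if $b(\psi)=e_1$. The value (2) is unchanged by translating $F$.

Our estimator solves an empirical version of (2) on the raw data.

1. Let $\hat\phi_1$ and $\hat\phi_2$ be the empirical characteristic functions of the illuminated and dark frames. Choose $\tilde\theta\in\Theta$ to minimize $\int_0^1|\hat\phi_1-\phi_\theta\hat\phi_2|^2\,d\omega$.
2. Put $L=\lceil\log N\rceil$. Let $\Psi(x)$ list $\cos\omega x$ and $\sin\omega x$ for $\omega\in\{j/l:1\le j,l\le L\}$. Let $M_\theta$ be the block diagonal matrix that multiplies each pair, viewed as a complex number, by $\phi_\theta(\omega)$.
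3. Let $\bar\Psi_1,\bar\Psi_2$ and $\Sigma_1,\Sigma_2$ be the sample means and covariances of $\Psi$ in the two sets of frames. Put
$$
\Sigma=\Sigma_1/p+M_{\tilde\theta}\Sigma_2M_{\tilde\theta}^{\mathsf T}/q+L^{-1}\mathrm{Id},\qquad J=\nabla_\theta(M_\theta\bar\Psi_2)\big|_{\tilde\theta}.
$$
4. Let $\hat c=\Sigma^{-1}J(J^{\mathsf T}\Sigma^{-1}J)^{-1}e_1$, which minimizes $c^{\mathsf T}\Sigma c$ subject to $J^{\mathsf T}c=e_1$. Return
$$
G=\exp\{-\tilde\theta_1-\hat c^{\mathsf T}(\bar\Psi_1-M_{\tilde\theta}\bar\Psi_2)\}. \tag{3}
$$

If a step is undefined, set $G=1$. The procedure does not use $\sigma$.

### 3.2 Historical developments

Beecken and Fossum [2], Janesick [1] and Hendrickson et al. [3] analyzed the uncertainty of PT. Starkey and Fossum [5] used resolved electron peaks to measure gain at deep sub-electron read noise. Likelihood methods followed [6,7], and [7] compares PT numerically with the Cramér–Rao bound.

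The closest estimator to ours is that of Hendrickson and Haefner [8]. They locate the electron lattice from the modulus of an empirical characteristic function and obtain a variance of order $1/(N\,\mathsf{Var}K)$. Their electron number law is arbitrary, while their read noise, like that of [5–7], is Gaussian. We keep the Poisson law and leave the noise arbitrary.

Several of our tools are standard. Efficient estimation from characteristic functions goes back to Feuerverger and McDunnough [9], and regularized weighting of many such equations is due to Carrasco and Florens [10]. Treating the noise as fixed and the assignment as random is Neyman's approach to experiments [11]. The duality behind (2) is the tangent space argument of semiparametric statistics [12].

The sums of uniform variables used below are the classical dither laws, and the minimum variance property of triangular dither is known in that theory [13]. The factor $1-12\sigma^2$ also appears in Judge's uncertainty relation for angles [14]. Our contribution is the resulting law for gain measurement, with its exponents, thresholds and constants.

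### 3.3 Further developments

Both the usual order of capture and the usual estimator fail in this model.

**Proposition 1.**

(i) *If $\sigma^2>H$ and the $B_i$ are nonrandom, no estimator of $g$ is consistent uniformly over $\mathcal D_N(\sigma)$ and a neighborhood of $\theta$.*

(ii) *For every $\sigma>0$, the PT estimator (the difference of sample means divided by the difference of sample variances) is not uniformly consistent over $\mathcal D_N(\sigma)$ under the coin schedule.*

The estimator (3), in contrast, adapts to the noise that is present, with no moment condition.

**Theorem 1.** *Use the coin schedule and let $N\to\infty$ along any sequence. Suppose the true parameters $\theta_N$ converge to $\theta$, and the empirical law of the dark signal, after a translation, converges weakly to $F$. Then for every $x>0$,*

$$
\limsup\ \mathsf P\big(\sqrt N\,|G/g_N-1|>x\big)\le2\Phi\big(-x/\sqrt{V(F,H,p)}\big).
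$$

*The right side is read as zero if $V(F,H,p)=0$.*

## 4. Optimal sample size pairs under arbitrary dark noise

**Definition 1.** Put

$$
V_p(\sigma,H)=\sup_{\mathsf{Var}F\le\sigma^2}V(F,H,p),\qquad V^*(\sigma,H)=\inf_{0<p<1}V_p(\sigma,H).
$$

For a schedule, an estimator $\hat g$ and $x>0$, define the local worst-case error probability

$$
\mathcal R_N(r)=\sup_{\theta'\in\Theta,\ |\theta'-\theta|\le r}\ \ \sup_{d\in\mathcal D_N(\sigma)}\mathsf P_{\theta',d}\big(\sqrt N\,|\hat g/g'-1|>x\big).
$$

**Theorem 2.** *Fix $\theta$, $\sigma$, $p$ and $x$. For every schedule of proportion $p$, every estimator and every $r>0$,*

$$
\liminf_{N\to\infty}\mathcal R_N(r)\ge2\Phi\big(-x/\sqrt{V_p(\sigma,H)}\big).
$$

*For the coin schedule and the estimator (3), $\lim_{r\to0}\limsup_N\mathcal R_N(r)$ equals this bound.*

Thus, as $\varepsilon\to0$, a capture of $v/\varepsilon^2$ frames with proportion $p$ can guarantee the error probabilities of a normal estimate with relative standard deviation $\varepsilon$ if and only if $v\ge V_p$. In this sense the optimal total sample size is $V^*/\varepsilon^2$. We use error probabilities because gain estimators need not have moments [3].

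### 4.1 Shot-noise-limited case

Our main result classifies every noise level.

**Theorem 3.** *Fix $\sigma>0$.*

(a) *If $\sigma^2<1/12$, then for every $H>0$,*
$$
\frac{4\sigma^2}{(H+1)^2}\le V^*(\sigma,H)\le\frac{4\sigma^2}{(1-12\sigma^2)^2H^2}.
$$

(b) *If $\sigma^2=1/12$, then $H^{6/5}V^*(\sigma,H)$ stays between two positive constants as $H\to\infty$.*

(c) *If $1/12<\sigma^2<1/6$, then*
$$
0<\liminf_{H\to\infty}HV^*(\sigma,H)\le\limsup_{H\to\infty}HV^*(\sigma,H)\le\frac1{5(1-6\sigma^2)^2}.
$$

(d) *If $1/6\le\sigma^2\le1/4$, then*
$$
\lim_{H\to\infty}V^*(\sigma,H)=\frac{6}{3+\big(1-\sqrt{12\sigma^2-2}\,\big)^2}.
$$

(e) *If $\sigma^2\ge1/4$, then $\lim_{H\to\infty}V^*(\sigma,H)=2$.*

The limit of $V^*$ jumps from $0$ to $3/2$ at $\sigma=1/\sqrt6$ and then rises to $2$ at $\sigma=1/2$. Half an electron is the conventional boundary of the deep sub-electron regime [8]. Theorem 3 gives it an exact meaning: it is the noise level below which the count $2/\varepsilon^2$ can be beaten in the shot-noise limit, whatever the shape of the noise.

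The mechanism is as follows. The illuminated histogram is a smooth envelope carrying a ripple with a period of one electron. A relative gain error $\delta$ moves this ripple by about $H\delta$ periods, so even a ripple of relative height $1/H$ is informative. The ripple has components of heights $1$, $H^{-1/2}$ and $H^{-1}$, and each threshold is the variance at which the noise can remove one more. Gaussian noise never removes the first component exactly, which is why Gaussian models do not show these thresholds.

### 4.2 General case

We next let dark noise and shot noise grow together.

**Theorem 4.** *Fix $\zeta\in(0,1)$, put $\sigma^2=H\zeta/(1-\zeta)$, and let $H\to\infty$. Then*

$$
V_0(\zeta)\le\liminf V^*\le\limsup V^*\le R(\zeta)V_0(\zeta),\qquad
R(\zeta)=\frac{\big(3+\sqrt{9-8(1-\zeta)^2}\,\big)^2}{8(1+\zeta)^2}.
$$

*The lower bound holds already for $\inf_pV(F,H,p)$ with $F$ Gaussian. Moreover $R(\zeta)\le1152/529<2.18$, and $R(\zeta)\to9/8$ as $\zeta\to1$.*

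## 5. Design of experiment

The only change to the capture is that a coin toss sets the shutter before each frame. One sequence of tosses serves the whole array, and the guarantees then hold for each pixel separately.

The proofs also supply the proportions. The upper bound in Theorem 3(a) uses $p=1/2$, and any fixed $p$ gives the order in (b). In (c)–(e), a fixed $p$ gives the stated upper bound divided by $p$. The upper bound in Theorem 4 uses

$$
n_2/n_1\approx q/p=\tfrac13\sqrt{9-8(1-\zeta)^2}.
$$

For example, at $\zeta=1/2$ and $\varepsilon=0.01$, equation (1) gives $180\,000$ frames for Gaussian noise. The corresponding leading-order bound for arbitrary noise is about $319\,000$.

## 6. Conclusions

An rms bound on the dark noise is enough to measure conversion gain at the usual $\varepsilon^{-2}$ rate, provided the frames are taken in random order. At multi-electron noise and large exposure, the Gaussian sample sizes of [3] need only a bounded inflation. At sub-electron noise, the optimal count passes through three exact thresholds.

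The limit $\varepsilon\to0$ is taken before $H\to\infty$ throughout. We have not determined how large $N$ must be for the constants to apply, and the required $N$ may grow with $H$. Quantization, nonlinearity, source drift and designs with more than two exposure levels are outside the model.

## 7. Proofs

We repeatedly use that $b$ is linear and that $\sqrt C$ is a seminorm. Integrals of periodic functions are over one period.

**Lemma 1.** *Fix $c>0$ and consider trigonometric polynomials with frequencies in $c\mathbb Q$.*

(i) *For every $F$ there are such polynomials $\psi^1,\psi^2$ with $b(\psi^j)=e_j$. Consequently, $b(\psi_n)\to e_1$ implies $V\le\liminf C(\psi_n)$.*

(ii) *The infimum (2) may be restricted to such polynomials.*

(iii) *$V$ is upper semicontinuous in $F$ under weak convergence, and $V_p(\sigma,H)<\infty$.*

*Proof.* We have

$$
b(e^{i\omega x})=H\,\mathsf Ee^{i\omega X}\,\big(-\omega^2/2+O(\omega^3),\ i\omega+O(\omega^2)\big).
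$$

For small $\omega\ne0$ the two complex entries are linearly independent over $\mathbb R$. Hence $b(\cos\omega x)$ and $b(\sin\omega x)$ span $\mathbb R^2$. Adding vanishing multiples of $\psi^1,\psi^2$ to $\psi_n$ makes it feasible, which proves (i).

For (ii), cut $\psi$ off smoothly outside a large interval, extend it with a period in $(2\pi/c)\mathbb N$, and take Fejér means. This approximates $\psi$ and $\psi'$ boundedly and pointwise. So $b$ and $C$ converge, and the correction in (i) applies.

For fixed $\psi$, both $b$ and $C$ are weakly continuous in $F$, and the same correction gives upper semicontinuity. The centered laws of variance at most $\sigma^2$ form a weakly compact set, so the supremum is finite. ∎

### Proof of Proposition 1

(i) Take $a'\ne a$ close to $a$, with the same $\mu_P$. Let $K_i$ and $K_i'$ be independent Poisson variables with means $\mu_P/a$ and $\mu_P/a'$. In the first scenario the gain is $1/a$, and the dark signal in DN is $a'K_i'$ on illuminated frames and $\mu_P$ on dark frames. In the second scenario primed and unprimed quantities are exchanged. The data have the same law in both. If $a'$ is close enough to $a$, the dark signal in electrons lies in $\mathcal D_N(\sigma)$ with probability tending to one in both.

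(ii) Take $d_1=\sigma\sqrt N$ and all other $d_i=0$. On the event $B_1=1$, the PT estimate converges to $gH/(H+\sigma^2/p)$. ∎

### Proof of Theorem 1

Translating the data multiplies $\hat\phi_1$ and $\hat\phi_2$ by the same unimodular factor. It also rotates each block of $\Psi$, and these rotations commute with $M_\theta$. So $G$ is unchanged, and we may omit the translation. Put $y_i=d_i/g_N$ and $\varphi_N(\omega)=N^{-1}\sum_i e^{i\omega y_i}$.

*The preliminary estimate.* Averages of bounded independent terms have variance $O(1/N)$. Hence $\hat\phi_1-\phi_{\theta_N}\varphi_N$ and $\hat\phi_2-\varphi_N$ are $O_P(N^{-1/2})$ in $L^2[0,1]$. By the definition of $\tilde\theta$, so is $(\phi_{\tilde\theta}-\phi_{\theta_N})\varphi_N$.

Tightness gives $|\varphi_N|\ge1/2$ on a fixed interval $[0,\omega_0]$. The smooth map $\theta\mapsto\phi_\theta\in L^2[0,\omega_0]$ is injective, since its image determines the mean $\mu_P$ and variance $a\mu_P$. Its derivative has rank two by the computation in Lemma 1. It is therefore bi-Lipschitz on $\Theta$, and $\tilde\theta-\theta_N=O_P(N^{-1/2})$.

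*The weights.* Let $\Sigma_N,J_N,c_N$ be the nonrandom versions of $\Sigma,J,\hat c$, computed from $\theta_N$ and the empirical law of the $y_i$. For that law, after conversion to electrons,

$$
c^{\mathsf T}\Sigma_Nc=C(c^{\mathsf T}\Psi)+|c|^2/L,\qquad J_N^{\mathsf T}c=b(c^{\mathsf T}\Psi).
$$

Every positive rational frequency eventually occurs in $\Psi$. Compare $c_N$ with a fixed nearly optimal polynomial from Lemma 1(ii), corrected by vanishing multiples of $\psi^1,\psi^2$. This gives

$$
\limsup C(c_N^{\mathsf T}\Psi)\le V(F,H,p). \tag{4}
$$

Lemma 1(i) also bounds the least singular value of $J_N$ away from zero. Since $\Sigma_N\ge L^{-1}\mathrm{Id}$, all matrices and inverses in the formula for $c_N$ have norm $L^{O(1)}$. The errors $\Sigma-\Sigma_N$ and $J-J_N$ are $O_P(L^{O(1)}N^{-1/2})$, so the same is true of $\hat c-c_N$.

*The limit law.* Expand $M_\theta$ about $\tilde\theta$ and use $J^{\mathsf T}\hat c=e_1$. The first-order error of $\tilde\theta$ cancels, leaving

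$$
-\log(G/g_N)=c_N^{\mathsf T}(\bar\Psi_1-M_{\theta_N}\bar\Psi_2)+O_P(L^{O(1)}/N).
$$

Let $\psi_N=c_N^{\mathsf T}\Psi$ and $\chi_N=c_N^{\mathsf T}M_{\theta_N}\Psi$, and subtract the same constant from both so that $\sum\chi_N(y_i)=0$. The sums $\sum B_i\psi_N(W_i)$ and $\sum(1-B_i)\chi_N(W_i)$ then have mean zero. So replacing $n_1,n_2$ by $pN,qN$ changes the main term by $O_P(L^{O(1)}/N)$. The main term becomes $N^{-1}\sum\xi_i$, where

$$
\xi_i=B_i\psi_N(W_i)/p-(1-B_i)\chi_N(y_i)/q .
$$

The $\xi_i$ are independent, centered and bounded by $L^{O(1)}$. Their average variance is $C(\psi_N)$. Apply the Lindeberg theorem along subsequences on which this variance converges, and use (4). ∎

### Proof of Theorem 2

Suppose the estimator (3) exceeded the bound. Then it would do so by a fixed amount along some $N\to\infty$, $\theta_N\to\theta$ and $d\in\mathcal D_N(\sigma)$. A subsequence of the centered empirical laws converges to a law of variance at most $\sigma^2$, contradicting Theorem 1.

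For the lower bound, choose units with $g=1$.

*Step 1: smooth noise.* Suppose $F$ is a convolution with a nondegenerate Gaussian and has variance less than $\sigma^2$. Its density $w$ has finite Fisher information. Integration by parts gives

$$
b(\psi)=\mathsf E[\psi(X)\ell],\qquad \ell=\big(H-K-Kw'(Y)/w(Y),\ K-H\big), \tag{5}
$$

and $\ell$ is centered and square integrable.

Take $v\in\mathbb R^2$ and $h\in C_b^1$ with $\mathsf Eh(Y)=0$. Let the parameter be $\theta+\tau v$, and let the dark signal in DN be i.i.d. with density $(1+\tau h)w$. For $\tau=O(N^{-1/2})$, the dark signal in electrons lies in $\mathcal D_N(\sigma)$ with probability tending to one.

The joint density of $(K,X)$ is positive and continuously differentiable in $\tau$, with continuous Fisher information. It is therefore differentiable in quadratic mean [15, Lemma 7.6]. This property passes to a marginal, whose score is the conditional expectation of the joint score [12, Proposition A.5.5]. An illuminated frame thus has score $k=\mathsf E[v^{\mathsf T}\ell+h(Y)\mid X]$, and a dark frame has score $h$.

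Fix $\delta>0$. Except on an event of vanishing probability, any schedule of proportion $p$ can be simulated from independent stacks of $\lceil(p+\delta)N\rceil$ illuminated and $\lceil(q+\delta)N\rceil$ dark frames. These stacks are locally asymptotically normal with information $I=(p+\delta)\mathsf Ek^2+(q+\delta)\mathsf Eh^2$. The local asymptotic minimax theorem [16, Theorem 3.11.5] states that any estimators $\hat\tau$ satisfy

$$
\sup_{T\subset\mathbb R\text{ finite}}\liminf_N\max_{t\in T}\mathsf P_{t/\sqrt N}\big(|\sqrt N\hat\tau-t|>x\big)\ge2\Phi(-x\sqrt I).
$$

Along our path $\log g=-\tau v_1$. Letting $\delta\to0$ gives the bound of Theorem 2 with $V_p$ replaced by

$$
V'=\sup_{v_1\ne0,\ h}\frac{v_1^2}{p\,\mathsf Ek^2+q\,\mathsf Eh^2}.
$$

*Step 2: $V'\ge V(F,H,p)$.* Assume $V'<\infty$. The map $(k,h)\mapsto v_1$ is then a bounded linear functional. By the Riesz theorem there are centered, square integrable $\psi(X)$ and $\xi(Y)$ with

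$$
\mathsf E[\psi k]+\mathsf E[\xi h]=v_1\ \text{ for all }v,h,\qquad \mathsf E\psi^2/p+\mathsf E\xi^2/q=V'.
$$

Taking $v=0$ gives $\xi=-\mathsf E[\psi(X)\mid Y]$. Taking $h=0$ gives $\mathsf E[\psi\ell]=e_1$. Now approximate $\psi$ in $L^2$ by functions in $C_b^1$, and use (5) and Lemma 1(i).

*Step 3: the laws of Step 1 suffice.* Convolving $F$ with a Gaussian does not decrease $V$. Indeed, if $\psi$ is feasible for the convolution, its Gaussian average is feasible for $F$, and has no greater cost by Jensen's inequality. This handles every $F$ of variance less than $\sigma^2$.

Now let $\mathsf{Var}F=\sigma^2$. Let $F_0$ be Gaussian with the same mean and half the variance, and put $F^\delta=(1-\delta)F+\delta F_0$. Choose $\psi_\delta$ feasible for $F^\delta$ and within $\delta$ of optimal. Its cost is bounded, by Lemma 1(iii). Concavity of the variance in the law gives

$$
C_{F^\delta}(\psi_\delta)\ge(1-\delta)C_F(\psi_\delta)+\delta C_{F_0}(\psi_\delta).
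$$

By (5) for $F_0$ and Cauchy–Schwarz, $\delta\,b_{F_0}(\psi_\delta)=O(\sqrt\delta)$. Hence $b_F(\psi_\delta)\to e_1$. Lemma 1(i) then gives $V(F,H,p)\le\liminf_{\delta\to0}V(F^\delta,H,p)$, and each $F^\delta$ has variance less than $\sigma^2$. ∎

### Proof of Theorem 3(a)

Center $F$, and let $u\in[-\frac12,\frac12)$ be the signed distance from $y$ to the nearest integer. The periodic function $\psi(y)=u-4u^3$ lies in $C_b^1$. It satisfies $\chi=\psi$, $\psi(X)=\psi(Y)$, $\Delta\chi=0$ and $|\psi(y)|\le|u|\le|y|$. Also

$$
\mathsf E\mathcal A\chi(Y)=1-12\,\mathsf Eu^2\ge1-12\sigma^2.
$$

At $p=1/2$ we have $C(\psi)\le4\sigma^2$. Rescaling $\psi$ gives the upper bound.

For the lower bound take $F=\mathcal N(0,\sigma^2)$. A feasible $\psi$ has $\mathsf E[K\psi'(X)]=b_1+b_2=1$. Since $\mathsf E\psi'(X)=\mathsf E\chi'(Y)$, Gaussian integration by parts gives

$$
\sigma^2=\mathsf E[(K-pH)Y\psi(X)]+pH\,\mathsf E[Y\chi(Y)].
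$$

By Cauchy–Schwarz,

$$
\sigma^2\le C(\psi)\big[p(H+q^2H^2)+qp^2H^2\big]=C(\psi)\,pH(1+qH)\le C(\psi)(H+1)^2/4. \qquad∎
$$

### Proof of the upper bounds in Theorem 3(b)–(e)

Fix $p$. By compactness, it suffices to bound $V_n=V(F_n,H_n,p)$ when $H=H_n\to\infty$ and centered variables $Y_n\sim F_n$, of variance at most $\sigma^2$, converge in law to some $Y$. The $Y_n$ are uniformly integrable, so $\mathsf EY=0$, and $\mathsf EY^2\le\sigma^2$. In (c)–(e) we let $p\to1$ at the end.

*Periodic functions.* For $t\in C^1$ of period one, the choice $\psi=\chi=t$ gives

$$
V_n\le\frac{\|t\|_\infty^2}{pq\,H^2\,(\mathsf Et'(Y_n))^2}. \tag{6}
$$

Let $U\in[0,1)$ be the fractional part of $Y$. If $U$ is not uniform, (6) gives $V_n=O(H^{-2})$, which implies all the claimed upper bounds. So assume $U$ is uniform. Since $Y-U$ is an integer, $(Y-U)(Y-U+1)\ge0$. That is,

$$
Y^2\ge(2U-1)Y+U(1-U). \tag{7}
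$$

*Modulated periodic functions.* Fix $\omega>0$, put $\nu=\omega/\sqrt H$, and define

$$
\mathcal E(x)=\frac{e^{i\nu x}}{\mathsf Ee^{i\nu K}},\qquad S(y)=\frac{\sin\nu y}{\nu},\qquad Q(y)=\frac{2(1-\cos\nu y)}{\nu^2}.
$$

For periodic $t$, the function $\psi=t\operatorname{Im}\mathcal E/\nu$ has $\chi=tS$. The function $\psi=2t(1-\operatorname{Re}\mathcal E)/\nu^2$ has $\chi=tQ$. We write $C[\chi]$ for the cost of the corresponding $\psi$.

We have $|\mathcal E|\le e^{\omega^2/2}$. By the central limit theorem, $(Y_n,\mathcal E(Y_n+K))$ converges in law to $(Y,e^{i\omega Z+\omega^2/2})$, with $Z$ standard normal and independent of $Y$. The dark contributions to the costs are of lower order, because $S^2\le y^2$ and $Q^2\le4y^2/\nu^2$. Therefore, for fixed $t$,

$$
\limsup\frac{C[tS]}{H}\le\frac{\sinh\omega^2}{p\,\omega^2}\int t^2,\qquad
\limsup\frac{C[tQ]}{H^2}\le\frac{4(\cosh\omega^2-1)}{p\,\omega^4}\int t^2. \tag{8}
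$$

As $\omega\to0$ the two prefactors tend to $1/p$ and $2/p$. Uniformly in $t$, we also have $C[tS]=O(H\,\mathsf Et^2(Y_n))$.

For smooth $f$ and periodic $t$,

$$
\Delta(tf)=t\,\Delta f,\qquad \mathcal A(tf)(y)=t'(y)f(y+1)+t(y)\mathcal Af(y),\qquad \mathcal Af(y)=\int_0^1sf''(y+s)\,ds. \tag{9}
$$

In particular $\mathsf E\Delta S(Y_n)\to1$ and $\mathcal AS=O(\nu)$. Given $\chi$, put $\kappa=\mathsf E\Delta\chi(Y_n)/\mathsf E\Delta S(Y_n)$. Then $\chi-\kappa S$ has $b_2=0$. Whenever $\kappa$ is bounded, it follows that

$$
V_n\le\frac{\big(\sqrt{C[\chi]}+O(|\kappa|\sqrt H)\big)^2}{H^2\,\big(\mathsf E\mathcal A\chi(Y_n)+o(1)\big)^2}. \tag{10}
$$

*Part (c).* Take $\chi=tS$ with $t$ smooth and $\int t=0$. Then $\kappa\to0$, and (9) gives $\mathsf E\mathcal A\chi(Y_n)\to\mathsf E[Yt'(Y)]$. From (8) and (10), letting $\omega\to0$,

$$
\limsup HV_n\le\frac{\int t^2}{p\,(\mathsf E[Yt'(Y)])^2}. \tag{11}
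$$

Let $t$ run through mollifications of the periodic function equal to $u^2-u+1/6$ on $[0,1)$. Then $\int t^2\to1/180$. By dominated convergence and (7),

$$
\mathsf E[Yt'(Y)]\to\mathsf E[(2U-1)Y]\le\sigma^2-1/6<0 .
$$

Hence $\limsup HV_n\le1/\{5p(1-6\sigma^2)^2\}$.

*Parts (d) and (e).* If $\mathsf E[Yt'(Y)]\ne0$ for some smooth periodic $t$, then (11) gives $V_n\to0$. Otherwise all Fourier coefficients of $\mathsf E[Y\mid U]$ vanish. In that case (7) gives $\mathsf E[Y^2\mid U]\ge U(1-U)$.

Take $\chi=tQ$, with $t$ smooth and $t'\ge-\lambda$ for some $\lambda\ge0$. Since $|\Delta Q(y)|\le2|y|+1$, the coefficient $\kappa$ is bounded. By (9),

$$
\mathcal A\chi=(t'+\lambda)Q-\lambda Q+t'\Delta Q+t\,\mathcal AQ .
$$

The expectation of the third term tends to $\mathsf E[t'(Y)(2Y+1)]=0$, and that of the fourth tends to $\int t$. Apply Fatou's lemma to the first term and $Q\le y^2$ to the second. We obtain

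$$
\liminf\mathsf E\mathcal A\chi(Y_n)\ge\int t+\int_0^1(t'(u)+\lambda)\,u(1-u)\,du-\lambda\sigma^2. \tag{12}
$$

The choice $t=1$, $\lambda=0$ in (8), (10) and (12) gives $\limsup V_n\le2/p$, which is the upper bound in (e).

For $1/6<\sigma^2\le1/4$, put $\beta=\sqrt{12\sigma^2-2}$ and $\lambda=2/\beta-2$. Let $T_\beta$ be the continuous periodic function of mean one with slope $2$ on $(\beta/2,1-\beta/2)$ and slope $-\lambda$ on $(-\beta/2,\beta/2)$. Its values are uniformly distributed between $\beta$ and $2-\beta$, so

$$
\int T_\beta^2=\gamma:=1+(1-\beta)^2/3 .
$$

Mollification preserves $T_\beta'\ge-\lambda$. Along mollifications, the right side of (12) tends to

$$
1+\frac2\beta\Big(\frac16-\frac{\beta^2}4+\frac{\beta^3}{12}\Big)-\frac{2(1-\beta)}\beta\Big(\frac16+\frac{\beta^2}{12}\Big)=\gamma .
$$

Thus $\limsup V_n\le2/(p\gamma)$, which is the upper bound in (d). The endpoint $\sigma^2=1/6$ follows because $V^*$ is nondecreasing in $\sigma$.

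*Part (b).* Take $\omega=1$ and $\beta=H^{-1/5}$. Write $y=j+u$ with $j\in\mathbb Z$ and $u\in[-\frac12,\frac12)$. Choose a smooth periodic bump $0\le t\le1$, supported within $\beta$ of the half-integers, with $t(\frac12)=1$, $t'=O(\beta^{-1})$ and $t''=O(\beta^{-2})$.

If $\mathsf Et(Y_n)>3\beta$, apply (6) to a primitive of $t-\int t$. This gives $V_n=O(H^{-2})$. So assume $\mathsf Et(Y_n)\le3\beta$.

Since $t'(\pm\frac12)=0$, there is $\lambda=O(\beta^{-2})$ with $|t'(u)|\le\lambda(1-2|u|)$. Also $y^2-u^2\ge|j|(1-2|u|)$. Hence $jt'(y)\ge-\lambda(y^2-u^2)$. Define a periodic function $r$ by $r(0)=0$ and

$$
r'(y)=1-\int t-\lambda\big(u^2-\tfrac1{12}\big)-(u+1)t'(u).
$$

The right side is continuous and has mean zero, so $r\in C_b^1$ and $r=O(\beta^{-2})$.

Take $\chi=r+tS$. From (9) and $|S(y)-y|\le\nu y^2$,

$$
\mathcal A\chi(y)\ge1-2\beta-\lambda\big(y^2-\tfrac1{12}\big)-O\big(\nu\beta^{-1}(1+y^2)\big).
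$$

Since $\mathsf EY_n^2\le1/12$, we get $\mathsf E\mathcal A\chi(Y_n)\ge1-o(1)$. Moreover $\kappa=O(\beta)$ and $C[\chi]=O(\beta^{-4}+H\beta)=O(H^{4/5})$. Now (10) gives $V_n=O(H^{-6/5})$. ∎

### Proof of the lower bounds in Theorem 3(b)–(e)

Part (e) follows from (d) by monotonicity in $\sigma$. Let $U_1,U_2,U_3$ be independent and uniform on $[-\frac12,\frac12]$. We use the following laws, each of variance at most $\sigma^2$.

| Part | Law $F$ | $\beta$ |
|---|---|---|
| (b) | $U_1+\beta U_2$ with probability $1-2\beta^2$, and otherwise $(U_1+U_2)/2$ | $H^{-1/5}$ |
| (c) | $U_1+\beta U_2$ | $\sqrt{12\sigma^2-1}$ |
| (d) | $U_1+U_2+\beta U_3$ | $\sqrt{12\sigma^2-2}$ |

Each has a Lipschitz density $w$ supported in $[-\frac32,\frac32]$, with $w'=O(H^{1/5})$. Put $\pi(x)=e^{-H}H^x/\Gamma(x+1)$ and

$$
f(x)=\sum_{k\ge0}\pi(k)w(x-k),\qquad \dot f(x)=\sum_{k\ge0}\pi(k)\big[(H-k)w(x-k)-kw'(x-k)\big].
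$$

Then $f$ is the density of $X$, $b_1(\psi)=\int\psi\dot f$ and $\int\dot f=0$. By Cauchy–Schwarz, for every $p$,

$$
V(F,H,p)\ge1/I_H,\qquad I_H=\int\dot f^2/f . \tag{13}
$$

*Tails.* For $x<-1/2$ only $k=0$ contributes, so $\dot f=Hf$. This range adds at most $H^2e^{-H}$ to $I_H$.

For $x\ge-1/2$ and large $H$, the summand $U_1$ and the symmetry of the other summands give $\sum_{k\ge0}w(x-k)\ge1/4$. Ratios of neighboring Poisson probabilities are polynomially bounded in $H+|x|$. Hence

$$
\dot f^2/f\le(H+|x|)^{O(1)}\max_{k\ge0,\ |k-x|\le3/2}\pi(k).
$$

Put $z=(x-H)/\sqrt H$. By the Poisson tail bound, the range $|z|>\log H$ contributes $o(1)$ to $I_H$.

*Central range.* Let $|z|\le\log H$ and $\delta_H=H^{-1/2}\log^3H$. Stirling's formula and Taylor's theorem give, uniformly for $|y|\le3/2$,

$$
\frac{\pi(x-y)}{\pi(x)}=1+c_1y+c_2y^2+O(\delta_H/H), \tag{14}
$$

where

$$
xc_1=x-H+\frac{z^2+1}2+O(\delta_H),\qquad xc_2=\frac{z^2-1}2+O(\delta_H).
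$$

Sums over $y$ below run through $x+\mathbb Z$. Put $m_j(x)=\sum_yy^jw(y)$.

*Part (d).* For the triangular law of $U_1+U_2$, we have $m_0=1$, $m_1=0$ and $m_2=u(1-u)$, where $u$ is the fractional part of $x$. Adding $\beta U_3$ preserves $m_0$ and $m_1$. It averages $m_2$ over a window of length $\beta$ and adds $\beta^2/12$. It follows that $1-m_2'=T_\beta$, where $T_0(x)=2u$.

Differentiating the $m_j$ gives, almost everywhere, $\sum w'(y)=0$, $\sum yw'(y)=-1$ and $\sum y^2w'(y)=m_2'$. Substituting (14) and $k=x-y$ in $\dot f$,

$$
\frac{\dot f(x)}{\pi(x)}=H-x-1+xc_1-xc_2m_2'(x)+O(\delta_H)=\frac{z^2-1}2\,T_\beta(x)+O(\delta_H).
$$

Also $f/\pi=1+O(\delta_H)$. Under $\pi$ the variable $z$ is asymptotically standard normal, and the periodic factor averages over unit intervals. Thus

$$
I_H\to\tfrac14\,\mathsf E(Z^2-1)^2\int T_\beta^2=\gamma/2,
$$

and (13) gives $\liminf V^*\ge2/\gamma$.

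*Parts (b) and (c).* Let $w_\beta$ be the density of $U_1+\beta U_2$. Then $\sum w_\beta(y)=1$ and $\sum w_\beta'(y)=0$. The periodic function $\Lambda(x)=\sum|w_\beta'(y)|$ has $\int\Lambda^2=4/\beta$.

By (14), $\pi(x-y)/\pi(x)=1+O((1+|z|)/\sqrt H)$. So this component contributes $O\big(\sqrt H(1+|z|)(1+\Lambda)\big)$ to $\dot f/\pi$. The second component in (b) contributes $O(\beta^2H)$. In both cases $f\ge\pi/2$ in the central range for large $H$.

Therefore $I_H=O(H)$ in (c), and $I_H=O(H/\beta+\beta^4H^2)=O(H^{6/5})$ in (b). Apply (13). ∎

### Proof of Theorem 4

We need an inequality for second-order Fisher information. Bobkov [17] proved $\int f''^2/f\ge\frac13(\int f'^2/f)^2$. For the densities needed here, the next argument gives the constant $16/9$, even after the location score is projected out.

**Lemma 2.** *Let $X=Y+Z$, where $Y$ has finite variance and $Z$ is an independent standard normal variable. Then*

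$$
\inf\{\mathsf{Var}\,\eta(X):\ \eta\in C_c^\infty,\ \mathsf E\eta'(X)=0,\ \mathsf E\eta''(X)=2\}\le\tfrac94(\mathsf{Var}X)^2 .
$$

*Proof.* Let $f$ be the density of $X$. The functions $\rho=f'/f=-\mathsf E[Z\mid X]$ and $f''/f=\mathsf E[Z^2-1\mid X]$ have all moments. Integrating $(\rho^{j+1}f)'$ gives

$$
\mathsf E[\rho^jf''/f]=\frac j{j+1}\,\mathsf E\rho^{j+2},\qquad j=0,1,2 .
$$

Put $I=\mathsf E\rho^2$ and $r=\rho^2-I-\rho\,\mathsf E\rho^3/I$. Then $\mathsf Er=\mathsf E[r\rho]=0$ and $\mathsf Er^2=\mathsf E\rho^4-I^2-(\mathsf E\rho^3)^2/I$. Hence

$$
\mathsf E[rf''/f]=\tfrac23\mathsf E\rho^4-\tfrac12(\mathsf E\rho^3)^2/I\ \ge\ \tfrac23(\mathsf Er^2+I^2)\ \ge\ \tfrac43I\sqrt{\mathsf Er^2}.
$$

The constraints can be written $\mathsf E[\eta\rho]=0$ and $\mathsf E[\eta f''/f]=2$. The function $\eta=2r/\mathsf E[rf''/f]$ satisfies them, and its variance is at most $9/(4I^2)$. The Cramér–Rao inequality gives $1/I\le\mathsf{Var}X$. Finally, the two constraints are linearly independent and continuous on $L^2(f)$. So $\eta$ can be approximated by functions in $C_c^\infty$ that satisfy them exactly. ∎

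*Upper bound.* Put $s^2=\zeta/(1-\zeta)$. By compactness, it suffices to treat centered $Y_n\sim F_n$ such that $Y_n/\sqrt H$ converges in law to some $Y$, with $\mathsf{Var}Y\le s^2$. Let $X=Y+Z$.

For $\eta\in C_c^\infty$ take $\psi(x)=\eta((x-H)/\sqrt H)$. By (9) and the central limit theorem,

$$
b_1\to\tfrac12\mathsf E\eta''(X),\qquad \frac{b_2}{\sqrt H}\to\mathsf E\eta'(X),\qquad
C(\psi)\to\frac{\mathsf{Var}\,\eta(X)}p+\frac{\mathsf{Var}\,\mathsf E[\eta(X)\mid Y]}q .
$$

Let $\eta$ satisfy the constraints of Lemma 2. Add to it a vanishing multiple of a fixed $\eta_0\in C_c^\infty$ with $\mathsf E\eta_0'(X)\ne0$, and rescale by a factor tending to one. This makes $\psi$ feasible without changing its limiting cost.

Since $\mathsf E[\eta(X)(Z^2-1)\mid Y]=\mathsf E[\eta''(X)\mid Y]$, Cauchy–Schwarz and Jensen give $\mathsf E\,\mathsf{Var}(\eta(X)\mid Y)\ge2$. Hence $\mathsf{Var}\,\mathsf E[\eta(X)\mid Y]\le\mathsf{Var}\,\eta(X)-2$. With $A=3/\{2(1-\zeta)\}$, Lemma 2 now gives

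$$
\limsup V_p\le A^2/p+(A^2-2)/q .
$$

The minimum over $p$ is $(A+\sqrt{A^2-2})^2=R(\zeta)V_0(\zeta)$.

To bound $R$, put $c=96/23$ and $y=1-\zeta$. By Cauchy–Schwarz,

$$
\sqrt{9-8y^2}+cy\le3\sqrt{1+c^2/8}=2c-3 .
$$

Thus $3+\sqrt{9-8y^2}\le c(1+\zeta)$, and $R\le c^2/8=1152/529$. The limit $9/8$ follows from the formula for $R$.

*Lower bound.* Now take $Y\sim\mathcal N(0,\sigma^2)$ and $X=Y+K$. Let $w$ be the density of $Y$, and put $\xi=Y^2/\sigma^2-1$. Integration by parts gives $b_1(\psi)=\mathsf E[\psi(X)\ell]$, where

$$
\ell=H\,\frac{w(Y)-w(Y-1)-w'(Y-1)}{w(Y)}=\frac{\xi}{2s^2}+o(1)\quad\text{in }L^2 .
$$

Both $\ell$ and $\xi$ are centered. So any sequence of feasible $\psi$ with bounded cost, for any proportions, satisfies

$$
\mathsf E[\psi(X)\,\mathsf E(\xi\mid X)]=\mathsf E[\chi(Y)\xi]\to2s^2 . \tag{15}
$$

Let $f_H$ be the density of $(X-H)/\sqrt H$. At this argument, $\mathsf E(\xi\mid X)$ equals $s^2f_H''/f_H$. Because $f_H$ is a convolution with a fixed Gaussian, it converges locally uniformly, with its derivatives, to the $\mathcal N(0,1+s^2)$ density. The fourth moment of $\mathsf E(\xi\mid X)$ is at most $\mathsf E\xi^4$. Its second moment therefore tends to $2s^4/(1+s^2)^2=2\zeta^2$.

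Since $\mathsf E\xi^2=2$, applying Cauchy–Schwarz to (15) gives

$$
\liminf\mathsf{Var}\,\psi(X)\ge\frac2{(1-\zeta)^2},\qquad \liminf\mathsf{Var}\,\chi(Y)\ge\frac{2\zeta^2}{(1-\zeta)^2}.
$$

For every $p$ we have $C(\psi)\ge\big(\sqrt{\mathsf{Var}\,\psi(X)}+\sqrt{\mathsf{Var}\,\chi(Y)}\big)^2$. Hence $\liminf C(\psi)\ge V_0(\zeta)$. ∎
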